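# Every Design Has a Critical Rank: Phase Transitions for Matrix Recovery with Unitarily Invariant Norms

Claude

*Autonomous unpublished manuscript*

## Abstract

Phase transitions in low-rank matrix recovery are usually derived from the randomness of the measurements. We show that they occur for every measurement design. Fix any linear measurements and draw the singular vectors of the unknown matrix uniformly. The design then has a critical rank $r_\star$, and the success probability of trace-norm minimization falls from near one to near zero within $O(\sqrt{r_\star})$ ranks. This width is optimal. The restricted convexity conditions behind the generalized Dantzig selector obey the same law. Beyond rank $(1+o(1))r_\star$, with high probability no unitarily invariant norm recovers a matrix with distinct singular values. We also prove that every i.i.d. measurement ensemble has a sharp transition, without moment or isotropy assumptions.

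## 1 Introduction

In many applications of matrix recovery, the analyst does not choose the measurements. One observes
$$y_i=\langle X_i,\Theta^*\rangle+\omega_i,\qquad i=1,\dots,n,$$
where $\Theta^*\in\mathbb R^{d\times p}$ is unknown, $d\le p$, and the design $\mathbf X=\{X_i\}$ is given. The generalized Dantzig selector minimizes a norm $R(\Theta)$ subject to $R^*\big(\sum_i(\langle X_i,\Theta\rangle-y_i)X_i\big)\le\lambda_n$. Chen and Banerjee [CB] showed that, for any design and any $\lambda_n\ge R^*(\sum_i\omega_iX_i)$,
$$\|\hat\Theta-\Theta^*\|_F\le\frac{2\Psi_R(\Theta^*)\lambda_n}{\alpha(\mathcal E_R(\Theta^*))},\qquad \alpha(\mathcal C)=\inf_{0\ne\Delta\in\mathcal C}\frac{\sum_i\langle X_i,\Delta\rangle^2}{\|\Delta\|_F^2}.\tag{1}$$
Here $\mathcal E_R(\Theta^*)=\operatorname{cone}\{\Delta:R(\Theta^*+\Delta)\le R(\Theta^*)\}$ is the error cone, and $\Psi_R$ is the supremum of $R(\Delta)/\|\Delta\|_F$ over it.

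For a unitarily invariant $R$, the restricted convexity $\alpha$ is the only quantity in (1) that depends on the singular vectors of $\Theta^*$. In [CB], sub-Gaussian sampling removes this dependence. We ask how strong it can be for a fixed design. Can a design work for a constant fraction of singular vectors and fail for another constant fraction, over a wide range of ranks? The vector analogue can. If all but one of $N$ coordinates are observed, $\ell_1$ minimization recovers a random $s$-sparse vector with probability $1-s/N$.

Earlier sharp transitions concern particular designs. Gaussian measurements are treated in [OH, DGM, ALMT], and universality theorems reach further random ensembles [OT, ASH]. A missing block of entries is studied in [CS]. For uniformly sampled entries, recent work gives optimal sample sizes up to constants [Ha, Y+]. As for the choice of norm, the trace norm is optimal for a criterion based on restricted isometry [TGV], and [CM] gives barriers for symmetric convex penalties on vectors under Gaussian designs. On particular instances, other unitarily invariant norms succeed where the trace norm fails [GG]. We know of no earlier sharp transition that holds for all designs.

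In this work the design is arbitrary and the singular vectors are uniform, as in the random orthogonal model of [CR]. Let $F(r)$ be the probability that the trace norm recovers a rank-$r$ matrix from noiseless data. We prove that
$$F(r)\,\big(1-F(s)\big)\le e^{-c(r-s)^2/r}\qquad(s<r),$$
with an absolute constant $c$. The same inequality holds for the event that $\alpha$ reaches any given level, both on the trace-norm error cone and on the cones that [CB] use for general unitarily invariant norms (Theorem 2). For distinct singular values, no unitarily invariant norm moves the recovery threshold to a higher rank, to first order (Theorem 4). Finally, every i.i.d. ensemble has a sharp transition in the plane of rank and sample size (Theorem 5).

Section 2 contains the deterministic facts and Section 3 the tools. Section 4 proves the theorems, Section 5 gives examples, and Section 6 concludes.

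## 2 Deterministic Properties of the Error Cones

Let $K=\{\Delta:\langle X_i,\Delta\rangle=0\text{ for all }i\}$ be the kernel of the design. We call $\Theta$ *recovered* if it is the unique minimizer of $\|\cdot\|_{\rm tr}$ on $\Theta+K$, that is, if $K\cap\mathcal E_{\rm tr}(\Theta)=\{0\}$. The letters $c,C$ denote positive absolute constants whose values may change.

The *sign* of a matrix with compact SVD $U\Sigma V^T$ is the partial isometry $E=UV^T$. Let $\mathcal U,\mathcal V$ be its column and row spaces. Following [CB], write
$$\Delta_{\mathcal M_1}=P_{\mathcal U}\Delta P_{\mathcal V},\qquad \Delta_{\mathcal M_2}=P_{\mathcal U^\perp}\Delta P_{\mathcal V^\perp}.$$
For nonzero, nonnegative, nonincreasing weights $w,z$, let $\|\Delta\|_w=\sum_iw_i\sigma_i(\Delta)$ and
$$\mathcal C_{w,z}(E)=\{\Delta:\|\Delta_{\mathcal M_2}\|_z\le\|\Delta_{\mathcal M_1}\|_w\}.$$
In [CB, Section 4.1], the error cone of a unitarily invariant norm is enclosed in such a cone, with weights taken from a subgradient.

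**Definition 1.** A *restriction* of $E$ is a matrix $EP$, where $P$ projects orthogonally onto a subspace of $\mathcal V$. We then say that $E$ *extends* $EP$. A family of partial isometries is *hereditary* if it is closed under restriction.

**Lemma 1.** *The cone $\mathcal E_{\rm tr}(\Theta)$ depends only on the sign of $\Theta$. For every design and every $a>0$, the following families are hereditary:*
$$\{E\text{ is recovered}\},\qquad\{\alpha(\mathcal E_{\rm tr}(E))\ge a\},\qquad\{\alpha(\mathcal C_{w,z}(E))\ge a\}.$$

*Proof:* Let $\Theta=U\Sigma V^T$, and let the sign of $\Theta'$ be a restriction of $UV^T$. Then $\Theta'=USV^T$ with $S\succeq0$. Choose $\gamma>0$ with $\Sigma\succeq\gamma S$. If $\|\Theta'+\Delta\|_{\rm tr}\le\|\Theta'\|_{\rm tr}$, then
$$\|\Theta+\gamma\Delta\|_{\rm tr}\le\operatorname{Tr}(\Sigma-\gamma S)+\gamma\operatorname{Tr}S=\|\Theta\|_{\rm tr}.$$
Thus $\mathcal E_{\rm tr}(\Theta')\subseteq\mathcal E_{\rm tr}(\Theta)$, which gives all the claims about the trace norm. Extending $E$ can only increase the singular values of $\Delta_{\mathcal M_1}$ and decrease those of $\Delta_{\mathcal M_2}$. So $\mathcal C_{w,z}(E)$ also grows under extension. ∎

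The directional derivative of the trace norm at a matrix with sign $E$ is [Wa]
$$D_E(\Delta)=\langle E,\Delta\rangle+\|\Delta_{\mathcal M_2}\|_{\rm tr}=\max\{\langle Z,\Delta\rangle:\|Z\|_{\rm op}\le1,\ ZP_{\mathcal V}=E\}.$$
It is convex in $\Delta$ and can only decrease when $E$ is extended. Put $\mathcal D_K(E)=\{\Delta\in K:D_E(\Delta)<0\}$.

**Lemma 2.** *Let $\Theta=\sum_{i\le r}\sigma_iu_iv_i^T$ be an SVD with $\sigma_1>\dots>\sigma_r>0$ and sign $E$. Suppose that*
$$\Delta\in\mathcal D_K(E)\qquad\text{and}\qquad\sum_{i\le l}u_i^T\Delta v_i<0\quad(1\le l\le r).\tag{2}$$
*Then, for small $\gamma>0$, we have $R(\Theta+\gamma\Delta)<R(\Theta)$ for every unitarily invariant norm $R$.*

*Proof:* The $l$-th sum in (2) is the derivative of the Ky Fan $l$-norm at $\Theta$ in direction $\Delta$. For $l>r$, the Ky Fan $l$-norm is at most the trace norm and agrees with it at $\Theta$. Hence all Ky Fan norms strictly decrease, and Fan's dominance theorem [Bh] applies. ∎

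## 3 Background and Preliminaries

### 3.1 Random singular vectors

Let $(U,V)$ be Haar distributed on $O(d)\times O(p)$, with columns $u_i,v_i$. For $B\subseteq[d]$, put $E_B=\sum_{i\in B}u_iv_i^T$, and let $E_r=E_{[r]}$. Define
$$F_{\mathbf X}(r)=\mathbb P(E_r\text{ is recovered}),\qquad S_K(r)=\mathbb P(\mathcal D_K(E_r)\ne\emptyset).$$
Then $S_K$ is nondecreasing and $S_K\le1-F_{\mathbf X}$. All selections below are made from semialgebraic families, so they can be taken measurable. Two properties rule out degenerate cases.

**Property 1:** *If $3\le s\le d-2$, then $1-F_{\mathbf X}(s)\le S_K(s+1)$.*

*Proof:* If $E_s$ is not recovered, choose $0\ne\Delta\in K$, depending only on $E_s$, with $\|E_s+\Delta\|_{\rm tr}\le s$. Then $D_{E_s}(\Delta)\le0$, and we may assume equality.

Suppose $\Delta_{\mathcal M_2}\ne0$, with leading singular pair $(a,b)$. If $D_{E_{s+1}}(\Delta)=0$, a maximizing contraction $Z$ satisfies $Zb=a$ and $Z^Tu_{s+1}=v_{s+1}$. This forces $u_{s+1}^Ta=v_{s+1}^Tb$, which has probability zero.

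Suppose $\Delta_{\mathcal M_2}=0$. Then $\langle E_s,E_s+\Delta\rangle=s\ge\|E_s+\Delta\|_{\rm tr}$, which forces $\Delta=\Delta_{\mathcal M_1}$. Whenever $K$ contains a nonzero matrix of this form, choose one, $\Delta'$, depending only on $(\mathcal U,\mathcal V)$. Given these spaces, $\langle E_s,\Delta'\rangle$ is a nonzero linear function of a Haar matrix in $O(s)$. It is almost surely nonzero, because each component of $O(s)$ spans all matrices when $s\ge3$. So one of $\pm\Delta'$ lies in $\mathcal D_K(E_s)$. ∎

**Property 2:** *For $j<d$, the map $K\to\mathbb R^j$, $\Delta\mapsto(u_i^T\Delta v_i)_{i\le j}$, is almost surely injective or surjective.*

*Proof:* By analyticity, its rank is almost surely a constant $\rho_j$. If the claim fails, there is $l<j$ with $\rho_{l+1}=\rho_l<\dim K$. For $I\subseteq[d]$ with $|I|=l$, let
$$K_I=\{\Delta\in K:u_i^T\Delta v_i=0\text{ for }i\in I\}\ne\{0\}.$$
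Since $\rho_{l+1}=\rho_l$, almost every further pair annihilates $K_I$. Thus $u_a^T\Delta v_b=0$ for all $\Delta\in K_I$ and $a,b\notin I$. In particular, all the spaces $K_I$ coincide. Since $l\le d-2$, every pair $(a,b)$ avoids some $I$. Hence $K_I=\{0\}$, a contradiction. ∎

### 3.2 Representations and hypercontractivity

Let $M\ge4$ and $q=\lfloor M/2\rfloor$. Let $T(\theta)\in SO(M)$ rotate $q$ disjoint coordinate planes by the angles $\theta\in\mathbb R^q$. In an irreducible unitary representation $\pi$, its eigenvalues are $e^{i\kappa\cdot\theta}$, where $\kappa\in\mathbb Z^q$ runs over the weights. Write $\mathbb E_\pi$ for the average over weights with multiplicity, and put $x_\pi=\mathbb E_\pi\kappa_1^2$.

Let $J_{ij}$ be the self-adjoint generator of rotations in the plane $(i,j)$. These generators are conjugate to each other, so the Casimir operator $\mathcal L=\sum_{i<j}J_{ij}^2$ acts on $\pi$ as the scalar $\binom M2x_\pi$. For highest weight $\lambda$, this scalar is $\sum_i\lambda_i(\lambda_i+M-2i)$. It is at least $M-1$ for nontrivial $\pi$, and so $qx_\pi\ge4/5$.

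**Property 3:** *We have $\mathbb E_\pi\kappa_1^4\le x_\pi+36x_\pi^2$ and $\mathbb E_\pi|\kappa|^4\le C(qx_\pi)^2$.*

*Proof:* Expand the normalized trace of $\mathcal L^2$. Every term is nonnegative, and each ordered pair of disjoint planes contributes $\mathbb E_\pi\kappa_1^2\kappa_2^2$. Therefore
$$\mathbb E_\pi\kappa_1^2\kappa_2^2\le x_\pi^2\binom M2\Big/\binom{M-2}2\le6x_\pi^2.$$
Now restrict $\pi$ to $SO(4)$, which is covered by $SU(2)\times SU(2)$. In each irreducible component, $(\kappa_1,\kappa_2)=(a_1+a_2,a_1-a_2)$, where the $a_i$ are independent and uniform on sets $\{-j_i,-j_i+1,\dots,j_i\}$. With $s_i=\mathbb Ea_i^2$, we have $\mathbb Ea_i^4=s_i(9s_i-1)/5$. Hence
$$\mathbb E(\kappa_1^2+6\kappa_1^2\kappa_2^2-\kappa_1^4)=9(s_1-s_2)^2\ge0.$$
This proves the first bound. For the second, expand $|\kappa|^4$ and use $qx_\pi\ge4/5$. ∎

We use two standard forms of hypercontractivity [BGL].

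* **(H1)** Let $H=SO(M_1)\times SO(M_2)$ with $M_1,M_2\ge r\ge4$, and let $P_t$ be its heat semigroup, generated by $-\mathcal L_1-\mathcal L_2$. There is an absolute $c_0\in(0,1)$ such that every indicator $f$ of mean $\nu$ satisfies $\langle f,P_tf\rangle\le\nu^{1+c_0rt}$ for $rt\le1$. This is Gross's theorem applied to the logarithmic Sobolev constant $O(1/M)$ of $SO(M)$ [Me, Chapter 5].
* **(H2)** Let $\xi,\xi'$ be jointly Gaussian standard vectors whose cross-covariance has operator norm at most $1/2$. Then $\mathbb P(\xi\in B,\xi'\in B)\le\mathbb P(\xi\in B)^{4/3}$ for every Borel set $B$.

### 3.3 Two partition theorems

**Yao–Yao theorem** [Lh, Proposition 4 and Theorem 7]. *For an even, absolutely continuous probability measure on $\mathbb R^j$, there are $2^j$ closed polyhedral cones, each of measure $2^{-j}$, such that every linear functional is nonnegative on at least one of them.*

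By separation, a compact convex set that meets all these cones contains the origin.

**Zaslavsky's theorem** [Za]. *A finite hyperplane arrangement cuts an open convex set into $\sum_Y|\mu(Y)|$ regions. The sum runs over the flats $Y$ that meet the set, and $\mu$ is the Möbius function of the arrangement.*

For the hyperplanes $y_i=y_j$ in $\mathbb R^r$, the flats correspond to partitions of $[r]$, and $|\mu|=\prod_B(|B|-1)!$. This product counts the permutations whose cycles are the blocks $B$. Applying the theorem to a sufficiently small neighborhood of a compact convex set $\mathcal Y$ gives
$$\#\{\tau:\exists y\in\mathcal Y,\ y_{\tau(1)}\ge\dots\ge y_{\tau(r)}\}=\#\{\tau:\exists y\in\mathcal Y\text{ constant on the cycles of }\tau\},\tag{3}$$
where $\tau$ runs over the permutations of $[r]$. Exchanging orderings for cycles goes back to fluctuation theory [Sp]. Chamber counts are applied to random walks in [KVZ].

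## 4 Phase Transitions with Arbitrary Measurements

### 4.1 Bounding the influence of a singular pair

As in [FK], a sharp threshold will follow from a lower bound on influences. For subspaces over finite fields, a spectral gap suffices [Ro]. Here a spectral gap would give only order $1/r$, whereas we need $1/\sqrt r$. We gain the square root by adapting the rotation subadditivity argument of Kindler and O'Donnell [KO], and we use hypercontractivity in the manner of Ledoux [Le].

**Theorem 1.** *Let $B_1,\dots,B_m\subseteq[d]$ be disjoint nonempty sets of total size $r$, with $4\le r<d$. Obtain $B_a'$ by deleting one index from $B_a$. Let the event $A$ be determined by $(E_{B_a})_{a\le m}$ and the event $A'$ by $(E_{B'_a})_{a\le m}$. If $\nu=\min\{\mathbb P(A),1-\mathbb P(A)\}>0$, then*
$$\mathbb P(A\triangle A')\ge c\,\nu\sqrt{\Lambda/r},\qquad\Lambda=\min\{r,\log(1/\nu)\}.$$

*Proof:* Assume that $\bigcup_aB_a=[r]$, and put $\beta=\mathbb P(A\triangle A')$. Let $f$ be the indicator of $A$ or its complement, whichever has mean $\nu$. For $h\in O(d)\times O(p)$, define
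$$\ell(h)=\mathbb P(A\triangle Ah)=\|f-f(\cdot\,h)\|_2^2.$$
Then $\ell(hh')\le\ell(h)+\ell(h')$.

*Step 1: reflections.* The function $\ell$ vanishes on transformations that apply the same orthogonal matrix to a block $B_a$ in both factors. So $\ell$ is invariant under conjugation by them.

Let $h$ be a reflection in one factor and the identity in the other. After such a conjugation, its normal vector vanishes on every $B'_a$. It then preserves $A'$, so $\ell(h)\le2\beta$. A planar rotation is a product of two reflections, and therefore has $\ell\le4\beta$.

*Step 2: from planar rotations to heat flow.* Consider a subgroup $SO(M)$, $M\ge4$, acting on the first $M$ coordinates of one factor. Decompose $f$ into isotypic components $f_\pi$, and put $a_\pi=2\|f_\pi\|_2^2$. For Haar $g\in SO(M)$, Schur's lemma gives
$$\mathbb E\,\ell(gT(\theta)g^{-1})=\sum_\pi a_\pi\,\mathbb E_\pi(1-\cos\kappa\cdot\theta).\tag{4}$$
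Define $W(\tau)=\sum_\pi a_\pi\min\{1,\tau x_\pi\}$. Average (4) over $\theta=(\vartheta,0,\dots,0)$ with uniform $\vartheta$. Cauchy–Schwarz and Property 3 give
$$4\beta\ge\sum_\pi a_\pi\mathbb P_\pi(\kappa_1\ne0)\ge\sum_\pi\frac{a_\pi x_\pi}{1+36x_\pi}\ge\frac{W(1)}{37}.$$
Next average (4) over $\theta\sim N(0,s^2I_q)$, obtaining
$$\psi(s)=\sum_\pi a_\pi\,\mathbb E_\pi\big(1-e^{-s^2|\kappa|^2/2}\big).$$
Property 3 and the Paley–Zygmund inequality give $\mathbb P_\pi(|\kappa|^2\ge qx_\pi/2)\ge c$. Hence
$$cW(qs^2)\le\psi(s)\le W(qs^2).$$
For an integer $l\ge1$, the identity $T(l\theta)=T(\theta)^l$ and subadditivity give $\psi(ls)\le l\psi(s)$. Taking $s=q^{-1/2}$ yields $W(l^2)\le Cl\beta$. So if $b_t$ has the heat kernel law on $SO(M)$, then
$$\mathbb E\,\ell(b_t)=\sum_\pi a_\pi\Big(1-e^{-t\binom M2x_\pi}\Big)\le W(tM^2)\le C\beta(1+M\sqrt t).\tag{5}$$

*Step 3: the set is small on most cosets.* Put $M_1=\min\{d,200r\}$, $M_2=\min\{p,200r\}$ and $H=SO(M_1)\times SO(M_2)$. Let $\bar f(g)=\int_Hf(gh)\,dh$. Since $M_i>r$, this is the average of $f$ over independent uniform $r$-frames in two random subspaces of dimensions $M_1$ and $M_2$.

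Realize these subspaces as the column spaces of independent standard Gaussian matrices $Z_1,Z_2$, each with $200r$ columns. Let $Q,Q'$ be independent uniform $r$-frames in $\mathbb R^{200r}$. Write $\tilde f(ZQ)$ for $f$ evaluated at the Gram–Schmidt frames of $Z_1Q$ and $Z_2Q$. Its conditional expectation given the two column spaces is $\bar f$. By Jensen's inequality,
$$\mathbb E\bar f^2\le\mathbb E\big[\tilde f(ZQ)\tilde f(ZQ')\big].$$
Two $1/4$-nets and the spherical cap bound give
$$\mathbb P(\|Q^TQ'\|_{\rm op}>1/2)\le81^re^{-200r/32}\le e^{-r}.$$
Condition on $Q,Q'$ and apply (H2). Since $r\ge4$ and $\Lambda\ge\log2$, we obtain
$$\mathbb E\bar f^2\le\nu^{4/3}+\nu e^{-r}\le\nu e^{-\Lambda/6}.$$

*Step 4: conclusion.* Take $t=(\log2)/(r\Lambda)$ and $\gamma=c_0rt$. Apply (H1) on each coset of $H$, and then Hölder's inequality:
$$\langle f,P_tf\rangle\le\mathbb E\bar f^{1+\gamma}\le\nu^{1-\gamma}(\mathbb E\bar f^2)^\gamma\le2^{-c_0/6}\nu.$$
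The mean of $\ell$ under the heat kernel of $H$ is therefore $2\nu-2\langle f,P_tf\rangle\ge c\nu$. By subadditivity and (5), this mean is at most $C\beta\sqrt{r/\Lambda}$. ∎

### 4.2 Bounding the width of the transition

**Theorem 2.** *Let $\mathcal H$ be a hereditary Borel family, and put $F(r)=\mathbb P(E_r\in\mathcal H)$. Then*
$$F(r)\,(1-F(s))\le e^{-c(r-s)^2/r}\qquad(0\le s<r\le d).$$
*In particular, for every design this holds for exact recovery and for both restricted convexity conditions in Lemma 1.*

*Proof:* Suppose that $1\le t\le r$ and that $F(r)$ and $1-F(s)$ are both at least $e^{-t}$. For $s\le i\le r$, put $\nu_i=\min\{F(i),1-F(i)\}$ and $x_i=\log(1/\nu_i)\in[\log2,t]$. Heredity and Theorem 1 with one block give
$$F(i-1)-F(i)\ge c\,\nu_i\sqrt{x_i/r}\qquad(s<i\le r,\ \ 4\le i<d),$$
where we may assume $c\le1$. This has two consequences.

* If $F(i-1)\le1/2$, then $\sqrt{x_{i-1}}\le\sqrt{x_i}-c/(4\sqrt r)$.
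* If $F(i)\ge1/2$, then $\sqrt{x_{i-1}}\ge\sqrt{x_i}+c/(4\sqrt r)$.

These cases cover all but five indices, so $r-s\le5+8\sqrt{rt}/c\le C_1\sqrt{rt}$.

Now take $t=(r-s)^2/(2C_1^2r)\le r$. If $t\ge1$, the last inequality fails, so one of the two factors is below $e^{-t}$. If $t<1$, then $F(r)(1-F(s))\le1/4<e^{-t}$ by monotonicity. ∎

Define the *critical rank* of a nonempty hereditary family by $r_{\mathcal H}=\max\{r:F(r)\ge1/2\}$. For $s<r_{\mathcal H}<r$, Theorem 2 gives
$$F(s)\ge1-2e^{-c(r_{\mathcal H}-s)^2/r_{\mathcal H}},\qquad F(r)\le2e^{-c(r-r_{\mathcal H}-1)^2/r}.\tag{6}$$
We write $r_\star$ for the critical rank of exact recovery.

**Remark:** One simulation is enough to test a design. If the design fails at rank $s$ with probability at least $e^{-t}$, then a trial at a rank $r$ with $r-s\ge C\sqrt{rt}$ succeeds with probability at most $e^{-t}$.

### 4.3 Bounding the effect of extra measurements

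**Theorem 3.** *Let $\mathbf X'$ consist of $\mathbf X$ and at most $j$ arbitrary further measurements, with kernels $K'\subseteq K$. For $0\le s<r\le d$, both*
$$S_K(s)\,(1-S_{K'}(r))\qquad\text{and}\qquad(1-F_{\mathbf X}(s))\,F_{\mathbf X'}(r)$$
*are at most $4^je^{-c(r-s)^2/r}$.*

*Proof:* The case $j=0$ is Theorem 2, so let $j\ge1$. Let $B:K\to\mathbb R^j$ be linear with kernel $K'$. Fix $\eta>0$ and put
$$\Gamma(E)=\{B\Delta:\Delta\in K,\ \|\Delta\|_F\le1,\ D_E(\Delta)\le-\eta\}.$$
This set is compact and convex, grows under extension, and satisfies $\Gamma(-E)=-\Gamma(E)$. Let $\Gamma_\epsilon(E)$ be its closed $\epsilon$-neighborhood. We may assume that $\beta=\mathbb P(\Gamma(E_s)\ne\emptyset)>0$.

Given that $\Gamma(E_s)$ is nonempty, its point of least norm has an even law. Add an independent uniform vector from the ball of radius $\epsilon$, and take Yao–Yao cones for the resulting law. Each cone meets $\Gamma_\epsilon(E_s)$ with probability at least $\beta2^{-j}$.

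Missing a fixed cone is a hereditary property. Theorem 2 and a union bound over the cones give
$$\beta\,\mathbb P(0\notin\Gamma_\epsilon(E_r))\le4^je^{-c(r-s)^2/r}.$$
If $0\in\Gamma(E_r)$, then $\mathcal D_{K'}(E_r)\ne\emptyset$. Letting $\epsilon\downarrow0$ and then $\eta\downarrow0$ proves the first bound.

If $r-s\ge8$, Property 1 gives $1-F_{\mathbf X}(s)\le S_K(s+4)$, and the second bound follows with a smaller $c$. If $r-s<8$, the bound exceeds one for small $c$. ∎

### 4.4 Bounding the rank that other norms can reach

The next theorem allows the norm to be chosen with full knowledge of the design and of $\Theta^*$.

**Theorem 4.** *Fix any design, and let $r\le d$ satisfy $r-r^{0.99}\ge r_\star+1$. With probability at least $1-Ce^{-r^c}$, the following holds for all $\sigma_1>\dots>\sigma_r>0$. Some matrix has the same measurements as $\Theta^*=\sum_{i\le r}\sigma_iu_iv_i^T$ and is strictly smaller than $\Theta^*$ in every unitarily invariant norm.*

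*Proof:* We may assume that $r$ exceeds a large absolute constant. Put
$$s=r_\star+1,\qquad L=\lfloor r^{0.99}/5\rfloor,\qquad r'=r-L\ge s+4L.$$
By Lemma 2, it suffices to find $\Delta$ satisfying (2). It is enough to do so at rank $r'$, since $\langle E_l,\Delta\rangle\le D_{E_l}(\Delta)\le D_{E_{r'}}(\Delta)$ for $l\ge r'$.

*Step 1: from orderings to cycles.* Define the compact convex set
$$\mathcal Y=\Big\{y\in\mathbb R_+^{r'}:\ \sum_iy_i=1,\ \ \sum_iy_i\,u_i^T\Delta v_i\ge0\ \text{ for all }\Delta\in\mathcal D_K(E_{r'})\Big\}.$$
If (2) has no solution, separation gives a nonzero nonnegative combination of the partial sums that is nonnegative on $\mathcal D_K(E_{r'})$. In other words, $\mathcal Y$ contains a nonincreasing vector.

The pairs $(u_i,v_i)$ are exchangeable. By (3), this event therefore has the same probability as the following one:

> (∗) $\mathcal Y$ contains a vector that is constant on the cycles of an independent uniform permutation $\tau$ of $[r']$.

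Since $\mathbb E\,2^{\#\text{cycles}}=r'+1$, we may fix a permutation $\tau$ with at most $r^{1/24}$ cycles, at a cost of $Ce^{-r^c}$ in probability. Cut each cycle into blocks of size $b=\lceil r^{11/12}\rceil$ and a remainder smaller than $b$. This gives $m\le r^{1/12}$ blocks and a leftover set $J$ of size $j\le r^{23/24}$.

*Step 2: the leftover indices.* Condition on the pairs indexed by $J$. The other pairs follow the same model in the orthogonal complements, which have dimensions $d-j$ and $p-j$. Let
$$K'=\{\Delta\in K:u_i^T\Delta v_i=0\text{ for }i\in J\},$$
and let a tilde denote compression to these complements. For a partial isometry $E$ between the complements,
$$D_E(\tilde\Delta)\le D_E(\Delta),\qquad\text{and}\qquad D_E(\tilde\Delta)=D_{E_J+E}(\Delta)\ \text{ if }\Delta\in K'.\tag{7}$$
Theorem 2 and Property 1 give $S_K(s+L)\ge1-e^{-r^{0.9}}$. By (7), $\mathbb E\,S_{\tilde K}(s+L)\ge S_K(s+L)$. So $S_{\tilde K}(s+L)\ge1/2$, except with probability $2e^{-r^{0.9}}$.

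The space $\tilde K'$ has codimension at most $j$ in $\tilde K$, and $j=o(L^2/r)$. Outside the exceptional event, Theorem 3 therefore gives
$$S_{\tilde K'}(s+2L)\ge1/2.\tag{8}$$

*Step 3: the blocks.* Work in the complements, and fix an order of the $m$ blocks. Put $k=\lceil r^{0.61}\rceil$ and $t=r^{0.1}$. For $0\le i\le k$, let $E_a^i$ be the partial isometry formed from the first $b-k+i$ pairs of block $a$, and let $E^i=\sum_aE_a^i$. Let $N_i(\Delta)$ be $\|\Delta_{\mathcal M_2}\|_{\rm tr}$ computed for $E^i$.

Let $A_i$ be the event that some $\Delta\in\mathcal D_{\tilde K'}(E^i)$ satisfies
$$\sum_{a\le l}\langle E_a^i,\Delta\rangle+\frac{k-i}{km}N_i(\Delta)<0\qquad(1\le l\le m).\tag{9}$$
Write $p_i=\mathbb P(A_i)$. We claim that $p_k\ge1-e^{-t}$.

First, $E^0$ has rank $r'-j-mk\ge s+2L$. By (8), with probability at least $1/2$ we can choose $\Delta\in\mathcal D_{\tilde K'}(E^0)$ as a function of $E^0$. Given $E^0$, the blocks are exchangeable, so the numbers $\langle E_a^0,\Delta\rangle$ are nondecreasing with probability at least $1/m!$. In that case each partial sum is at most $\langle E^0,\Delta\rangle/m<-N_0(\Delta)/m$. Hence $p_0\ge1/(2\,m!)\ge e^{-t}$.

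Second, suppose that $\Delta$ witnesses $A_i$. Each pair $(u,v)$ added at the next stage consists of independent uniform unit vectors in spaces of dimension at least $L$. By the SVD and the triangle inequality, $u^T\Delta v$ has sub-exponential norm at most $CN_i(\Delta)/L$. If all $m$ new pairs satisfy $|u^T\Delta v|\le N_i(\Delta)/(km^2)$, then $\Delta$ also witnesses $A_{i+1}$, because $N_{i+1}\le N_i$. Thus
$$\mathbb P(A_i\setminus A_{i+1})\le2me^{-cL/(km^2)}\le\delta:=e^{-r^{0.2}}.$$
In particular, $p_i\ge e^{-t}-k\delta\ge e^{-2t}$ for all $i$. Theorem 1 now gives
$$p_{i+1}-p_i\ge\mathbb P(A_{i+1}\triangle A_i)-2\delta\ge\frac{c}{\sqrt r}\min\{p_{i+1},1-p_{i+1}\}-2\delta.$$
Suppose that $1-p_i\ge e^{-2t}$ for all $i$. Then $\log\frac{p_i}{1-p_i}$ stays in $[-2t,2t]$ and increases by at least $c/\sqrt r$ at each step. This is impossible, since $ck/\sqrt r>4t$. Hence $1-p_k\le e^{-2t}+k\delta\le e^{-t}$, as claimed.

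*Step 4: conclusion.* By a union bound, $A_k$ holds for all $m!$ orders of the blocks, except with probability $e^{-t/2}$. Assume this, and let $y\ge0$ be nonzero and constant on the cycles of $\tau$.

Order the blocks by decreasing value of $y$, and lift the corresponding witness to $\Delta\in K'$. By (7), $\Delta\in\mathcal D_K(E_{r'})$. Since $K'\ne\{0\}$, Property 2 shows that the map $\Delta\mapsto(u_i^T\Delta v_i)_{i\in J}$ from $K$ is almost surely onto. We can therefore perturb $\Delta$ within $K$ so that all these entries are negative, while preserving the other strict inequalities.

Summation by parts over the blocks, using (9) with $i=k$, gives $\sum_iy_i\,u_i^T\Delta v_i<0$. So $y\notin\mathcal Y$, and (∗) fails. ∎

**Remark:** Some assumption on multiplicities is necessary. With $d=p$ large and $0.8d^2$ Gaussian measurements, the operator norm recovers an orthogonal matrix with high probability [CRPW]. For that design, a dimension count gives $r_\star<0.56d$.

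### 4.5 Bounding the transition for i.i.d. measurements

For a random design, $r_\star$ is itself random. Theorem 3 lets us control it, through a sequential coupling in the style of Marton [Ma].

**Theorem 5.** *Let $X_1,X_2,\dots$ be i.i.d. with any law $\mu$ on $\mathbb R^{d\times p}$, and put $\bar F(n,r)=\mathbb E\,F_{\{X_1,\dots,X_n\}}(r)$. For $1\le n<N$ and $0\le s<r\le d$,*
$$\bar F(n,r)\,\big(1-\bar F(N,s)\big)\le4\exp\Big(-c\,\frac{N-n}{N}\cdot\frac{(r-s)^2}{r}\Big).$$

Thus changing both the sample size and the rank by a relative amount $O(r^{-1/3})$ raises the success probability from $0.01$ to $0.99$.

*Proof:* Let $T=c(r-s)^2/r$ be the exponent in Theorem 3. Define two classes of designs,
$$\mathcal S=\{F_{\mathbf X}(r)\ge e^{-T/4}\},\qquad\mathcal B=\{1-F_{\mathbf X}(s)\ge e^{-T/4}\}.$$
The class $\mathcal S$ is closed under adding measurements. By Theorem 3, moving a design from $\mathcal B$ into $\mathcal S$ requires at least $T/3$ further measurements. The left side of the theorem is at most $\mu^n(\mathcal S)\mu^N(\mathcal B)+2e^{-T/4}$, so we may assume that $\mu^n(\mathcal S)>0$.

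Put $b=\sqrt{N/n}$ and $\mu_0=b^{-2}\mu+(1-b^{-2})\delta_\varnothing$, where $\varnothing$ denotes an empty slot. The binomial law with parameters $N$ and $n/N$ has median $n$. Hence $\epsilon:=\mu_0^N(\mathcal S)\ge\mu^n(\mathcal S)/2$.

Draw $(Z_1,\dots,Z_N)$ from $\mu_0^N$ conditioned on $\mathcal S$. Let $\phi_i$ be the density of $Z_i$ with respect to $\mu_0$, given $Z_1,\dots,Z_{i-1}$. Then $\prod_i\phi_i(Z_i)=1/\epsilon$.

Construct $X_i$ as follows. If $Z_i\ne\varnothing$, copy it with probability $\min\{1,b^2/\phi_i(Z_i)\}$. Given the past, the copied part has law $\min\{\phi_i/b^2,1\}\mu\le\mu$. In all other cases, draw $X_i$ from the normalized remainder of $\mu$. The resulting $X_i$ are i.i.d. with law $\mu$.

Let $\xi_i$ indicate that $Z_i$ is nonempty and was not copied. For $y\ge b$,
$$(b-1)\frac{y^2-b^2}{y}\le2(b-1)(y-b)\le\frac{(y-1)^2}{2}.$$
Using this with $y=\sqrt{\phi_i}$ gives
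$$\mathbb E\big[b^{\xi_i}\phi_i(Z_i)^{-1/2}\,\big|\,\text{past}\big]\le\int\Big(\sqrt{\phi_i}+\frac{(\sqrt{\phi_i}-1)^2}{2}\Big)d\mu_0=1.$$
Therefore $\mathbb E\,b^{\sum_i\xi_i}\le\epsilon^{-1/2}$. If $\{X_i\}_{i\le N}\in\mathcal B$, then $\sum_i\xi_i\ge T/3$. Markov's inequality gives
$$\mu^n(\mathcal S)\,\mu^N(\mathcal B)\le\sqrt{2\epsilon}\;\mu^N(\mathcal B)\le\sqrt2\,(n/N)^{T/6},$$
and the theorem follows. ∎

**Remark:** If $\mu$ is invariant under left and right orthogonal multiplication, then $\bar F(n,r)$ is the recovery probability of each fixed rank-$r$ matrix. Gaussian rank-one projections are an example.

## 5 Examples

### 5.1 Trace norm

We show that the width in Theorem 2 is optimal. Let $d=p$, and observe every entry except the last $d-k$ entries of the first row. Then $K=\{e_1x^T:x_1=\dots=x_k=0\}$.

Let $r\le k\le d/2$, and let $U_r,V_r$ hold the first $r$ columns of $U,V$. Put $a=U_r^Te_1$ and $G=V_0^TV_0$, where $V_0$ consists of the first $k$ rows of $V_r$. With $b=V_r^Tx$,
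$$D_{E_r}(e_1x^T)=a^Tb+\sqrt{1-|a|^2}\,\sqrt{|x|^2-|b|^2}.$$
Given $b$, the least possible value of $|x|^2-|b|^2$ is $b^T(G^{-1}-I)^{-1}b$. Optimizing over $b$ shows that recovery succeeds if $a^TG^{-1}a<1$ and fails if $a^TG^{-1}a>1$.

As $d\to\infty$, the vector $\sqrt d\,a$ becomes standard Gaussian and $dG$ becomes an independent Wishart matrix. Hence
$$F_{\mathbf X}(r)\longrightarrow\mathbb P\big(\chi^2_r<\chi^2_{k-r+1}\big),$$
with independent chi-square variables. Now let $k\to\infty$ with $r=k/2+t\sqrt{k/2}+O(1)$. The limit is $\mathbb P(N(0,1)>t)$. So $r_\star\sim k/2$, and both the width $\sqrt{r_\star}$ and the Gaussian tails in (6) are attained.

### 5.2 Spectral $k$-support norm

Let $R$ be the spectral $k$-support norm, and let $\Theta^*$ have rank $k$ and condition number at most $\rho$. By [CB, Sections 4.1 and 5.2],
$$\mathcal E_R(\Theta^*)\subseteq\{\Delta:\|\Delta_{\mathcal M_2}\|_{\rm tr}\le\rho\|\Delta_{\mathcal M_1}\|_{\rm tr}\},\qquad\Psi_R(\Theta^*)\le\sqrt2\,(3+\rho).$$
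The enclosing cone is $\mathcal C_{w,z}$ with constant weights. For any design and any $a>0$, let $r_0$ be the critical rank of the condition $\alpha\ge a$ on this cone. If $k<r_0$, then (1) and (6) give
$$\|\hat\Theta-\Theta^*\|_F\le\frac{2\sqrt2\,(3+\rho)\lambda_n}{a}$$
outside a fraction $2e^{-c(r_0-k)^2/r_0}$ of singular vectors. The bound holds simultaneously for all such spectra, all noise vectors and all admissible $\lambda_n$.

Conversely, at the ranks covered by Theorem 4, with high probability no choice of $k$ recovers a matrix with distinct singular values, even without noise.

## 6 Conclusions

Uniformly random singular vectors are enough to produce a sharp phase transition under any measurement design. Each design has a critical rank below which the trace norm succeeds. Slightly above that rank, all unitarily invariant norms fail on matrices with distinct singular values. Our results give the existence and width of the transition, while its location depends on the design. The width is optimal for the trace norm. We have not optimized the exponent $0.99$ in Theorem 4.
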